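# EXPONENTIAL INSTABILITY AND PRESCRIBED EIGENVALUES FOR THE VARIABLE-COEFFICIENT RIESZ-FRACTIONAL DIFFUSION EQUATION IN TWO AND MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** A variable diffusivity can destroy the coercivity of the conservative Riesz-fractional diffusion operator $-\nabla\cdot(K\nabla I^{2-\alpha})$, $1<\alpha<2$. We show that in dimension $n\ge2$ it can also destroy the stability of the model. On every bounded Lipschitz domain there are smooth, positive, time-independent scalar diffusivities for which the source-free equation with an absorbing boundary has exponentially growing solutions. More precisely, as $K$ ranges over the smooth positive functions that are constant near the boundary, the Dirichlet eigenvalues fill exactly $\mathbb C\setminus(-\infty,0]$. Any finite conjugation-invariant list in this set can be prescribed, with multiplicities, as the whole spectrum in an arbitrarily large disc, apart from one small positive eigenvalue. In one dimension, all source-free solutions decay exponentially for every smooth positive $K$. Consequences for optimal control and finite element methods are derived.

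**Key words** Riesz-fractional diffusion equation; variable coefficient; instability; inverse eigenvalue problem; maximum principle; finite element method

**2010 MR Subject Classification** 35R11; 35B35; 35P05; 65M60

## 1 Introduction

This paper concerns the long-time behavior of the Riesz-fractional diffusion equation (RFDE)

$$\begin{cases}\partial_t y-\nabla\cdot\big[K(x)\nabla I^{2-\alpha}y\big]=f(x)+u(x), & x\in\Omega,\ t>0,\\ y=0\ \text{ in }\mathbb R^n\setminus\Omega,\qquad y(\cdot,0)=y_0 .\end{cases}\tag{1.1}$$

Here $\Omega\subset\mathbb R^n$ is a bounded connected Lipschitz domain, $\alpha\in(1,2)$, $y$ is a concentration, $K>0$ is a scalar diffusivity, $f$ is a source and $u$ is a control. The operator $I^{2-\alpha}=(-\Delta)^{(\alpha-2)/2}$ is the Riesz potential. On an interval it is a constant multiple of ${}_0I_x^{2-\alpha}+{}_xI_1^{2-\alpha}$. We write

$$\mathfrak L_Ky:=-\nabla\cdot\big[K\nabla I^{2-\alpha}y\big].$$

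Equation (1.1) combines local mass balance with a fractional Fick's law. Such equations are used for transport in heterogeneous media [1, 20]. Zhou, Wang and Zheng [22] studied the optimal control of its one-dimensional steady state, with a view to higher dimensions. A steady model of this kind presupposes that the concentration settles down as $t\to\infty$. The existing theory does not say whether it does.

(a) For constant $K$ the bilinear form is coercive [9], and solutions decay. For variable $K$ coercivity can fail [18, 19]. The one-dimensional steady problem is nevertheless well posed [19, 21], but this only shows that $0$ is not an eigenvalue.

(b) Some results restrict the variation of the coefficient. A small $|K'/K|$ is assumed in [12], and a bound on the contrast is assumed in [8] for a related steady problem on the disc. The Gårding inequality used in [22] needs no smallness, but for (1.1) it only gives a bound of the form $e^{Ct}$.

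(c) On a torus, the quantity $\int yI^{2-\alpha}y$ decreases along source-free solutions of mean zero, whatever $K$ is. This suggests that the loss of coercivity might only reflect a poor choice of norm. On a bounded domain, however, the same computation leaves a boundary term without a sign. Spectral results are available for nonsymmetric constant-coefficient operators on an interval [6], but we know of none that decides the stability of (1.1) for general $K$.

We show that the answer depends on the dimension. For $n=1$ the equation is exponentially stable for every smooth positive $K$ (Theorem 3.3). For $n\ge2$, let $K$ range over the smooth positive functions that are constant near $\partial\Omega$. No point of $(-\infty,0]$ is ever an eigenvalue (Theorem 3.2), but **every finite conjugation-invariant list of other complex numbers occurs in the spectrum for some such $K$** (Theorem 5.1). Hence an isotropic medium with no sources and an absorbing boundary can sustain periodic oscillations, or arbitrarily many exponentially growing modes, although its steady problem is well posed. Every coefficient in this class can be made unstable by lowering it on a set of arbitrarily small measure. The coefficients we construct have large contrast, and we do not estimate the smallest contrast at which instability occurs.

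The proof uses the potential $v=I^{2-\alpha}y$, which plays the role of the pressure in [4]. Thin layers of low diffusivity divide $\Omega$ into a chain of compartments. We give the innermost compartment a part of small volume close to $\partial\Omega$. The Dirichlet condition then forces the outermost compartment to copy the potential of the innermost one. This closes a feedback loop, whose characteristic polynomial can be chosen freely among polynomials with positive coefficients.

Several ideas are borrowed. Prescribing eigenvalues by degeneration to a finite network, followed by a topological correction, goes back to Colin de Verdière's work on Laplacians [5]. Thin-layer limits are classical for local equations [3]. The feedback loop was suggested by resistor–capacitor networks, which can have voltage gain above one [7] and whose transmission zeros are governed by polynomials with nonnegative coefficients [11].

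Section 2 fixes notation and recalls standard facts. Section 3 proves the restrictions on the spectrum. Section 4 reduces the RFDE to a matrix and constructs the compartments. Section 5 contains the main theorem and its consequences.

## 2 Preliminaries

Put $\sigma=\alpha/2\in(\frac12,1)$ and $s=1-\sigma\in(0,\frac12)$, so that $I^{2-\alpha}=(-\Delta)^{-s}$. Function spaces are complex, and all pairings and forms are bilinear. The letters $C,c$ denote positive constants that may change from line to line. For $0<\theta<1$,

$$(-\Delta)^\theta w(x)=c_\theta\ {\rm p.v.}\int_{\mathbb R^n}\frac{w(x)-w(z)}{|x-z|^{n+2\theta}}\,{\rm d}z .$$

Let $\widetilde H^\theta(\Omega)$ be the closure of $C_0^\infty(\Omega)$ in $H^\theta(\mathbb R^n)$. It consists of the elements supported in $\overline\Omega$, and its dual is $H^{-\theta}(\Omega)$. Since $s<\frac12$, extension by zero from a bounded Lipschitz domain is bounded in $H^s$. See [15, Chapter 3] for these facts. We set

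$$\mathcal H:=\widetilde H^{-s}(\Omega)=H^s(\Omega)' ,$$

and we call $v=I^{2-\alpha}y$ the *potential* of $y\in\mathcal H$. Define

$$\mathcal E(v,w)=\frac{c_s}2\iint_{\mathbb R^n\times\mathbb R^n}\frac{(v(x)-v(z))(w(x)-w(z))}{|x-z|^{n+2s}}\,{\rm d}x\,{\rm d}z .$$

Let $\dot H^s$ be the Hilbert space of all $w\in L^{2n/(n-2s)}(\mathbb R^n)$ with $\|w\|_{\dot H^s}^2=\mathcal E(w,\bar w)<\infty$. The bound $\|w(\cdot+h)-w\|_{L^1}\le\min\{2\|w\|_{L^1},|h|\,\|w\|_{BV}\}$ gives

$$\|w\|_{\dot H^s}^2\le C\|w\|_{L^\infty}\|w\|_{L^1}^{1-2s}\|w\|_{BV}^{2s}.\tag{2.1}$$

For $\phi\in H^s(\Omega)$ let $E\phi$ be its extension of least $\dot H^s$ norm, and put $\mathcal C(\phi,\psi)=\mathcal E(E\phi,E\psi)$.

**Lemma 2.1** The form $\mathcal C$ is bounded and coercive on $H^s(\Omega)$, and $\mathcal C(\phi,\psi)=\mathcal E(E\phi,w)$ for every extension $w\in\dot H^s$ of $\psi$. Moreover $\|E\phi\|_{L^\infty}\le\|\phi\|_{L^\infty}$. If $y\in\mathcal H$ has potential $v$, then

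$$\langle y,\psi\rangle=\mathcal C(v|_\Omega,\psi)\quad\forall\psi\in H^s(\Omega),\qquad c\|y\|_{\mathcal H}\le\|v\|_{H^s(\Omega)}\le C\|y\|_{\mathcal H}.\tag{2.2}$$

**Proof** Restriction maps $\dot H^s$ boundedly onto $H^s(\Omega)$, and $E\phi$ is the extension orthogonal to all functions that vanish in $\Omega$. This proves the first sentence. Truncation does not increase the $\dot H^s$ norm, which gives the $L^\infty$ bound. Finally, $\mathcal E(v,w)=\langle y,w|_\Omega\rangle$ for all $w\in\dot H^s$. Hence $v=E(v|_\Omega)$, and (2.2) follows. □

**Lemma 2.2** (i) If $\zeta\in C^\infty(\mathbb R^n)$ is constant outside a compact set, then the commutator $[(-\Delta)^\sigma,\zeta]$ is bounded from $H^\theta(\mathbb R^n)$ to $H^{\theta-\alpha+1}(\mathbb R^n)$ for every $\theta\in\mathbb R$.

(ii) Let $y\in\mathcal H$ have potential $v$, and let $O$ be open. Then $y\in H^\theta_{\rm loc}(O)$ if and only if $v\in H^{\theta+2s}_{\rm loc}(O)$. If $y=0$ in $O$, then on compact subsets of $O$ each derivative of $v$ is bounded by $C\|y\|_{\mathcal H}$.

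**Proof** Part (i) follows from $\big||\xi|^\alpha-|\eta|^\alpha\big|\le C(1+|\xi-\eta|)^\alpha(1+|\eta|)^{\alpha-1}$ and the inequalities of Peetre and Young. For (ii), the kernel of $I^{2-\alpha}$ is smooth away from the origin. On compactly supported distributions, $I^{2-\alpha}$ differs from an elliptic pseudodifferential operator of order $-2s$ by a smoothing operator. □

**Lemma 2.3** ([10, Chapter 2], [16, 17]) Let $y\in\widetilde H^\sigma(\Omega)$ solve $(-\Delta)^\sigma y+by=F$ in $\Omega$, where $b,F\in L^\infty(\Omega)$ and $b\ge0$. Then $y$ is Hölder continuous on $\mathbb R^n$, with exponent $\sigma$ if $\Omega$ is an interval. Its potential $v$ is Hölder continuous with an exponent greater than $2s$, tends to zero at infinity, and satisfies

$$y(x)=c_s\int_{\mathbb R^n}\frac{v(x)-v(z)}{|x-z|^{n+2s}}\,{\rm d}z\qquad\forall x\in\mathbb R^n .\tag{2.3}$$

The cited results treat $b=0$. The general case reduces to it, because comparison with a multiple of the torsion function of a large ball shows that $y$ is bounded.

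We impose the following condition throughout.

**Assumption A** $K\in C^\infty(\overline\Omega)$ and $K\ge K_*>0$.

We extend $K$ to a positive smooth function on $\mathbb R^n$ that is constant outside a ball. We denote by $\mathcal K$ the set of those $K$ that equal one constant in a neighborhood of $\partial\Omega$.

## 3 Analysis of the Diffusion Model

### 3.1 The Evolution Problem

If $y\in\widetilde H^\sigma(\Omega)$, then $\nabla v\in H^s(\mathbb R^n)$. Hence

$$\mathcal A_K(y,\phi):=\langle K\nabla I^{2-\alpha}y,\nabla\phi\rangle$$

is a bounded form on $\widetilde H^\sigma(\Omega)$. It defines $\mathfrak L_K$ both as a map $\widetilde H^\sigma(\Omega)\to H^{-\sigma}(\Omega)$ and as an unbounded operator in $L^2(\Omega)$. The next lemma is the analogue in $n$ dimensions of [22, Theorem 4.1].

**Lemma 3.1** For $y\in\widetilde H^\sigma(\Omega)$,

$${\rm Re}\,\mathcal A_K(y,\bar y)\ge c\|y\|_{H^\sigma}^2-C\|y\|_{L^2}^2 .$$

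**Proof** Let $k=\sqrt K$ and $y\in C_0^\infty(\Omega)$. Then

$$\mathcal A_K(y,\bar y)=\langle(-\Delta)^\sigma(ky),k\bar y\rangle-\langle[(-\Delta)^\sigma,k]y,k\bar y\rangle-\langle\nabla K\cdot\nabla v,\bar y\rangle .$$

The first term is at least $c\|y\|_{H^\sigma}^2$. The other two are bounded by $C\|y\|_{H^{\alpha-1}}\|y\|_{L^2}$, and $\alpha-1<\sigma$. Young's inequality and density complete the proof. □

By the standard theory of sectorial forms [14], $\mathfrak L_K$ has compact resolvent and obeys the Fredholm alternative, and (1.1) is solved by the analytic semigroup $e^{-t\mathfrak L_K}$ on $L^2(\Omega)$. The growth bound of this semigroup is $-\inf{\rm Re}\,\lambda$, taken over the eigenvalues. The operator is real, so its spectrum is invariant under conjugation. Eigenvalues are always counted with algebraic multiplicity.

### 3.2 Restrictions on the Spectrum

**Theorem 3.2** If $K\in\mathcal K$, then $\mathfrak L_K$ has no eigenvalue in $(-\infty,0]$. In particular, $\mathfrak L_K:\widetilde H^\sigma(\Omega)\to H^{-\sigma}(\Omega)$ is an isomorphism.

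**Proof** Suppose that $\mathfrak L_Ky=\lambda y$ with $\lambda\le0$ and $y\ne0$. We may take $y$ real. If $y\in H^\theta_{\rm loc}(\Omega)$, then $v\in H^{\theta+2}_{\rm loc}(\Omega)$, so $y\in H^{\theta+\alpha}_{\rm loc}(\Omega)$ by Lemma 2.2. Thus $y$ and $v$ are smooth in $\Omega$. The equation can be written as

$$(-\Delta)^\sigma y-\frac\lambda Ky=\frac{\nabla K\cdot\nabla v}{K}.$$

The right-hand side has compact support in $\Omega$, so Lemma 2.3 applies.

After a change of sign, $v$ has a positive maximum over $\mathbb R^n$. At any maximum point $x_0$, (2.3) gives $y(x_0)>0$. Hence $x_0\in\Omega$, and $\nabla\cdot(K\nabla v)=-\lambda y\ge0$ near $x_0$. By the strong maximum principle, $v$ is constant near $x_0$. The set of maximum points is therefore open and closed in $\mathbb R^n$. This contradicts the decay of $v$. □

**Theorem 3.3** Let $\Omega=(0,1)$ and let Assumption A hold. Every eigenvalue of $\mathfrak L_K$ satisfies

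$${\rm Re}\,\lambda\ge\frac{2^{1+\alpha}c_\sigma}{\alpha}K_* .$$

Consequently $\|e^{-t\mathfrak L_K}\|$ decays exponentially.

**Proof** An eigenfunction $y$ is continuous, and $(Kv')'=-\lambda y$ in $(0,1)$. So $(-\Delta)^\sigma y=-v''$ is bounded there, and $y\in C^\sigma(\mathbb R)$ by Lemma 2.3. The function $w(x)=\int_{-\infty}^xy$ is bounded and of class $C^{1+\sigma}$, and $1+\sigma>\alpha$. Thus $(-\Delta)^\sigma w$ is continuous. It equals $-v'$, because both have the derivative $(-\Delta)^\sigma y$ and vanish at infinity.

Choose $a,b\in[0,1]$ to maximize $|w(b)-w(a)|$, and normalize $y$ so that $w(b)-w(a)=1$. Then $W={\rm Re}\,w$ satisfies $W(a)\le W\le W(b)$ on $\mathbb R$. Integrating the equation from $a$ to $b$ gives

$$\begin{aligned}{\rm Re}\,\lambda&=K(b)(-\Delta)^\sigma W(b)-K(a)(-\Delta)^\sigma W(a)\\&\ge K_*c_\sigma\int_{\mathbb R}\frac{(W(b)-W(z))+(W(z)-W(a))}{\max\{|z-a|,|z-b|\}^{1+\alpha}}\,{\rm d}z=\frac{2^{1+\alpha}c_\sigma K_*}{\alpha|b-a|^\alpha}.\end{aligned}$$

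Since $|b-a|\le1$, the result follows. □

## 4 Reduction to a Compartment Model

From now on $n\ge2$. Fix an integer $N\ge2$ and a background coefficient $K_0\in\mathcal K$ with $K_0=1$ near $\partial\Omega$ and outside $\Omega$.

A *nest* is a sequence of smooth domains $U_N\Subset\dots\Subset U_1\Subset\Omega$ such that the compartments

$$D_j=U_j\setminus\overline{U}_{j+1},\qquad0\le j\le N\qquad(U_0=\Omega,\ U_{N+1}=\emptyset),$$

are connected. We write $\Sigma_j=\partial U_j$ for $1\le j\le N$.

### 4.1 Limit States

Given a nest, fix a real $\zeta\in C^\infty(\mathbb R^n)$ such that $1-\zeta\in C_0^\infty(\Omega)$ and $\zeta=0$ near $\overline U_1\cup{\rm supp}(K_0-1)$. Let $\mathcal S$ be the space of all $y\in\mathcal H$ with the following properties:

- $\zeta y\in\widetilde H^\sigma(\Omega)$;
- the potential $v$ equals a constant $V_j$ on $D_j$ for $1\le j\le N$;
- $v|_{D_0}\in H^1(D_0)$, and

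$$\int_{D_0}K_0\nabla v\cdot\nabla\phi\,{\rm d}x=0\qquad\forall\phi\in C_0^\infty(\Omega).\tag{4.1}$$

On $\Sigma_1$ we give $v$ the values of its trace from $D_0$. For $y\in\mathcal S$ put

$$V=(V_1,\dots,V_N),\quad|V|=\max_{1\le j\le N}|V_j|,\quad V_0=\frac1{|\Sigma_1|}\int_{\Sigma_1}v,\quad Q_j=\langle y,\mathbf 1_{D_j}\rangle .$$

Thus $Q_j$ is the mass in the $j$th compartment.

**Lemma 4.1** Let $y\in\mathcal S$ be real and nonzero.

(i) The potential $v$ is bounded, is continuous on $\mathbb R^n\setminus U_1$, tends to zero at infinity, and satisfies

$$\int_{\mathbb R^n}\frac{v(z)-v(x)}{|x-z|^{n+2s}}\,{\rm d}z=0\qquad\forall x\in\mathbb R^n\setminus\Omega,\tag{4.2}$$

including the points of $\partial\Omega$. The integral converges absolutely.

(ii) The maximum and minimum of $v$ over $\overline D_0$ are attained on $\partial\Omega$.

(iii) $\|v\|_{L^\infty(\mathbb R^n)}=|V|$ and $|V_0|<|V|$.

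**Proof** (i) By (4.1), $v$ solves an elliptic equation in $D_0$ with a homogeneous Neumann condition on $\Sigma_1$. So $v$ is smooth on $D_0\cup\Sigma_1$, and $y$ is smooth in $D_0$. Hence $(-\Delta)^\sigma(\zeta y)$ is smooth in $\Omega$. In the part of $\Omega$ near $\partial\Omega$ we have $(-\Delta)^\sigma y=-\Delta v=0$, so there

$$(-\Delta)^\sigma(\zeta y)=-(-\Delta)^\sigma((1-\zeta)y).$$

The right-hand side is smooth across $\partial\Omega$. Thus Lemma 2.3 applies to $\zeta y$, and by (2.3) its potential satisfies (4.2). The potential of $(1-\zeta)y$ lies in $\dot H^s$ and decays at infinity. Near $\mathbb R^n\setminus\Omega$ it is smooth and is annihilated by $(-\Delta)^s$, so it also satisfies (4.2). Adding the two potentials proves (i).

(ii) Let $m>\max_{\partial\Omega}v$. The function $(v-m)_+\in H^1(D_0)$ vanishes near $\partial\Omega$, so it is admissible in (4.1) by density. Its gradient is therefore zero. Since $D_0$ is connected, it vanishes. The minimum is treated in the same way.

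(iii) If $|v|$ attained the value $\|v\|_{L^\infty}$ outside $\Omega$, then (4.2) would make $v$ constant, hence zero. By (ii) and the decay of $v$, it follows that $\sup_{\mathbb R^n\setminus U_1}|v|<\|v\|_{L^\infty}$. This gives both assertions. □

### 4.2 The Thin-Layer Limit

Let $d_j$ be the signed distance to $\Sigma_j$, positive in $U_j$. For small $\varepsilon>0$ the layers $L_j=\{|d_j|<\varepsilon\}$ are disjoint and do not meet ${\rm supp}\,\zeta$. Fix a smooth nondecreasing function $\Phi$ with $\Phi=0$ on $(-\infty,-1]$ and $\Phi=1$ on $[1,\infty)$. Put $\chi_j=\Phi(d_j/\varepsilon)$. By (2.1), $\chi_j\to\mathbf 1_{U_j}$ in $H^s(\Omega)$ as $\varepsilon\to0$.

For $g\in(0,\infty)^N$ define $K_\varepsilon=K_\varepsilon(g)\in\mathcal K$ by

$$\frac1{K_\varepsilon}=\frac1{K_0}+\sum_{j=1}^N\frac{|\Sigma_j|}{\delta\varepsilon g_j}\Phi'(d_j/\varepsilon),\qquad\delta=\varepsilon^{1/2-s}.\tag{4.3}$$

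Then $c\delta\varepsilon\le K_\varepsilon\le K_0$, and $K_\varepsilon=K_0$ outside the layers. Also

$$K_\varepsilon\nabla\chi_j=\frac{\delta g_j}{|\Sigma_j|}\Big(1-\frac{K_\varepsilon}{K_0}\Big)\nabla d_j\ \text{ in }L_j,\qquad\int_\Omega K_\varepsilon|\nabla\chi_j|^2\,{\rm d}x\le C\delta .\tag{4.4}$$

By Theorem 3.2,

$$T_\varepsilon(g):=\delta\,\mathfrak L_{K_\varepsilon}^{-1}=\mathfrak L_{K_\varepsilon/\delta}^{-1}$$

is a compact operator on $\mathcal H$, and it is norm continuous in $g$. Its range lies in $L^2(\Omega)$. Hence its nonzero eigenvalues are the reciprocals of the eigenvalues of $\mathfrak L_{K_\varepsilon/\delta}$, with the same multiplicities.

**Theorem 4.2** The space $\mathcal S$ has dimension $N$. For each $f\in\mathcal H$ there is exactly one $y=T_0(g)f\in\mathcal S$ such that

$$g_j(V_j-V_{j-1})=\langle f,\mathbf 1_{U_j}\rangle,\qquad1\le j\le N.\tag{4.5}$$

As $\varepsilon\to0$, $T_\varepsilon(g)\to T_0(g)$ in the operator norm of $\mathcal H$, uniformly for $g$ in compact subsets of $(0,\infty)^N$.

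**Proof** Consider a sequence $\varepsilon\to0$ with $g^\varepsilon\to g\in(0,\infty)^N$ and $f_\varepsilon\rightharpoonup f$ in $\mathcal H$. Assume that $y_\varepsilon=T_\varepsilon(g^\varepsilon)f_\varepsilon$ is bounded in $\mathcal H$. The potentials $v_\varepsilon$ are then bounded in $H^s(\Omega)$, and

$$\int_\Omega K_\varepsilon\nabla v_\varepsilon\cdot\nabla\phi\,{\rm d}x=\delta\langle f_\varepsilon,\phi\rangle\qquad\forall\phi\in H_0^1(\Omega).\tag{4.6}$$

In Steps 1–3 we show that a subsequence of $y_\varepsilon$ converges strongly in $\mathcal H$ to a solution $y\in\mathcal S$ of (4.5).

*Step 1: energy bound.* Since $K_\varepsilon=1$ on ${\rm supp}\,\zeta$,

$$(-\Delta)^\sigma(\zeta y_\varepsilon)=\delta\zeta f_\varepsilon+[(-\Delta)^\sigma,\zeta]y_\varepsilon\quad\text{in }\Omega .$$

As $-s-\alpha+1=-\sigma$, Lemma 2.2(i) bounds the right-hand side in $H^{-\sigma}(\Omega)$. So $\zeta y_\varepsilon$ is bounded in $\widetilde H^\sigma(\Omega)$. Applying Lemma 2.2(ii) to $(1-\zeta)y_\varepsilon$, we see that $v_\varepsilon$ is bounded in $H^1(O)$ for a fixed neighborhood $O$ of $\partial\Omega$.

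Take a real $\varphi\in C_0^\infty(\Omega)$ equal to $1$ on $\Omega\setminus O$, and put $\phi=\varphi^2\bar v_\varepsilon$ in (4.6). This gives

$$\int_\Omega K_\varepsilon\varphi^2|\nabla v_\varepsilon|^2\le C\|v_\varepsilon\|_{L^2(\Omega)}^2+C\delta\|f_\varepsilon\|_{\mathcal H}\|v_\varepsilon\|_{H^s(\Omega)}.$$

Therefore

$$\int_\Omega K_\varepsilon|\nabla v_\varepsilon|^2\le C,\qquad\int_{L_j}K_\varepsilon|\nabla v_\varepsilon|\le C\varepsilon^{1/2}.\tag{4.7}$$

*Step 2: compactness.* For $0\le j\le N$, let $D_j^\varepsilon$ be $D_j$ with the closed layers removed. By (4.7), $v_\varepsilon$ is bounded in $H^1(D_j^\varepsilon)$. Reflection along the normals extends $v_\varepsilon|_{D_j^\varepsilon}$ to a function $w_{j,\varepsilon}$ that is bounded in $H^1(D_j)$.

The difference $v_\varepsilon-w_{j,\varepsilon}$ vanishes on $D_j^\varepsilon$. Its gradient has $L^2(D_j)$ norm at most $C(\delta\varepsilon)^{-1/2}$. By the Poincaré inequality along the normals, its own $L^2(D_j)$ norm is at most $C\varepsilon(\delta\varepsilon)^{-1/2}$. Interpolation gives

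$$\|v_\varepsilon-w_{j,\varepsilon}\|_{H^s(D_j)}\le C\varepsilon^{1-s}(\delta\varepsilon)^{-1/2}=C\delta^{1/2}\to0 .$$

Along a subsequence, each $w_{j,\varepsilon}$ converges weakly in $H^1(D_j)$ and strongly in $H^s(D_j)$. Extension by zero is bounded, so $v_\varepsilon$ converges in $H^s(\Omega)$. By (2.2), $y_\varepsilon\to y$ in $\mathcal H$. Moreover $\zeta y\in\widetilde H^\sigma(\Omega)$, and $w_{j,\varepsilon}\rightharpoonup v|_{D_j}$ in $H^1(D_j)$.

*Step 3: the limit equations.* Put $\chi_0=1$ and $\chi_{N+1}=0$. Test (4.6) with $(\chi_j-\chi_{j+1})\phi$, where $\phi\in C_0^\infty(\Omega)$. The right-hand side is $O(\delta)$. By (4.4) and (4.7), the terms containing $\nabla\chi_j$ or $\nabla\chi_{j+1}$ are $O(\delta^{1/2})$, and the remaining integrals over the layers are $O(\varepsilon^{1/2})$. In the limit,

$$\int_{D_j}K_0\nabla v\cdot\nabla\phi\,{\rm d}x=0,\qquad0\le j\le N.$$

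For $j=0$ this is (4.1). For $j\ge1$ the restrictions of such $\phi$ are dense in $H^1(D_j)$, so $v$ is constant on $D_j$. Thus $y\in\mathcal S$.

Next test (4.6) with $\chi_j$. By (4.4) and (4.7),

$$\frac{g_j^\varepsilon}{|\Sigma_j|}\int_{L_j}\nabla v_\varepsilon\cdot\nabla d_j\,{\rm d}x=\langle f_\varepsilon,\chi_j\rangle+O(\varepsilon^{1/2})\to\langle f,\mathbf 1_{U_j}\rangle .$$

By the divergence theorem, the integral equals

$$\int_{\{d_j=\varepsilon\}}w_{j,\varepsilon}-\int_{\{d_j=-\varepsilon\}}w_{j-1,\varepsilon}-\int_{L_j}v_\varepsilon\Delta d_j=\int_{\Sigma_j}(w_{j,\varepsilon}-w_{j-1,\varepsilon})+O(\varepsilon^{1/2}).$$

This tends to $|\Sigma_j|(V_j-V_{j-1})$, which proves (4.5).

*Step 4: conclusion.* If $f=0$, then (4.5) gives $V_0=V_1=\dots=V_N$. Lemma 4.1(iii), applied to the real and imaginary parts, gives $y=0$. This proves uniqueness.

It also shows that $\|T_\varepsilon(g^\varepsilon)\|$ is bounded. Otherwise we could arrange $\|y_\varepsilon\|_{\mathcal H}=1$ and $f_\varepsilon\to0$, and Steps 1–3 would produce a nonzero solution for $f=0$. So the boundedness assumed at the start always holds. Hence (4.5) is solvable for every $f$, and

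$$T_\varepsilon(g^\varepsilon)f_\varepsilon\to T_0(g)f\quad\text{whenever }g^\varepsilon\to g\text{ and }f_\varepsilon\rightharpoonup f .$$

The right-hand sides of (4.5) fill $\mathbb C^N$, so $\dim\mathcal S=N$. It follows from (4.5) that $T_0(g^\varepsilon)f_\varepsilon\to T_0(g)f$ as well. Weak compactness of the unit ball of $\mathcal H$ now yields the asserted uniform convergence. □

By Lemma 4.1(iii) and Theorem 4.2, $V\in\mathbb C^N$ is a coordinate system on $\mathcal S$. In particular, $V_0$ and $Q_j$ are linear functions of $V$. Define $N\times N$ matrices by

$$(\mathsf MV)_j=Q_j,\qquad(\mathsf G(g)V)_j=g_j(V_j-V_{j-1})-g_{j+1}(V_{j+1}-V_j),\tag{4.8}$$

where the last term is omitted for $j=N$. The matrix $\mathsf G(g)$ is invertible by Step 4. Subtracting consecutive equations in (4.5) shows that $T_0(g)$ acts on its range $\mathcal S$ as $\mathsf G(g)^{-1}\mathsf M$. So, if $\mathsf M$ is invertible, the nonzero eigenvalues of $T_0(g)$ are the reciprocals of the eigenvalues of $\mathsf G(g)\mathsf M^{-1}$.

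### 4.3 Construction of the Compartments

We call $(A_1,\dots,A_N)$ a *configuration* if each $A_j$ is a nonempty finite union of closed balls in $\Omega$, and all these balls are pairwise disjoint. The next lemma is the step that fails in one dimension.

**Lemma 4.3** For every configuration there is a sequence of nests such that $U_1$ stays in a fixed compact subset of $\Omega$, $A_N\subset D_N$, and $\mathbf 1_{D_j}\to\mathbf 1_{A_j}$ in $L^1\cap\dot H^s$ for $1\le j\le N$.

**Proof** By (2.1), it suffices to obtain convergence in $L^1$ with bounded perimeters. These properties, like the definition of a nest, are preserved by smooth diffeomorphisms of $\Omega$ that equal the identity outside a compact subset.

Such a diffeomorphism can shrink each ball about its center. Since $n\ge2$, removing finitely many points does not disconnect $\Omega$. We can therefore translate sufficiently small balls, one at a time, along paths that avoid the others. So we may assume that all the centers lie on a segment $J$, and that $J$ and the balls lie in one ball compactly contained in $\Omega$.

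For small $\rho>0$ consider

$$\big\{x:\ {\rm dist}(x,J\cup A_j\cup\dots\cup A_N)<(N+1-j)\rho\big\},\qquad1\le j\le N.$$

If $J$ lies on the $x_1$ axis, each of these sets has the form $\{|x'|<r_j(x_1)\}$, with $x_1$ in an interval. Let $U_j$ be obtained by slightly smoothing the profile. The $U_j$ are strictly nested solids of revolution with uniformly bounded perimeters, and $A_N\subset U_N$. Their successive differences are connected, and so is $\Omega\setminus\overline U_1$. (For $n=2$, the upper and lower halves are joined around the ends.) As $\rho\to0$, $U_j$ tends in measure to $A_j\cup\dots\cup A_N$. □

The next lemma produces the feedback: the outermost compartment copies the potential of the innermost one.

**Lemma 4.4** For every configuration and every $\kappa>0$ there is a nest such that all $y\in\mathcal S$ satisfy

$$|V_0-V_N|\le\kappa|V|,\qquad|Q_j-\mathcal C(v^0,\mathbf 1_{A_j})|\le\kappa|V|\quad(1\le j\le N),$$

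where $v^0=V_N+\sum_{i=1}^{N-1}(V_i-V_N)\mathbf 1_{A_i}$.

**Proof** Let $r_0>0$ be small and put $\eta=r_0^2$. The constants below may depend on the configuration, but not on $r_0$.

*Step 1: choice of the nest.* In each cube of a Whitney decomposition of $\Omega$, place the concentric closed ball whose diameter is half the side length. Since $\Omega$ is Lipschitz, there are $O(r^{1-n})$ such balls of each dyadic radius $r$. There is also $c_0\in(0,1)$ such that, for every $x\in\partial\Omega$ and all small $r$, the ball $B(x,r)$ contains one of them with radius at least $c_0r$.

Let $S$ be the union of those balls whose radii lie in $[c_0\eta,r_0]$. For small $r_0$ it is disjoint from all the $A_j$. The form $\mathcal E$ is nonpositive on pairs of indicators of disjoint sets. Summing over dyadic radii therefore gives

$$\|\mathbf 1_S\|_{\dot H^s}^2\le C\sum_{r\le r_0}r^{1-n}r^{n-2s}\le Cr_0^{1-2s}.$$

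Apply Lemma 4.3 to $(A_1,\dots,A_{N-1},A_N\cup S)$, and write $D'=D_1\cup\dots\cup D_{N-1}$. A nest far enough along the sequence satisfies $S\subset D_N$ and

$$\|\mathbf 1_{D_j}-\mathbf 1_{A_j}\|_{\dot H^s}\le Cr_0^{1/2-s}\ \ (1\le j\le N),\qquad\sup_{x\notin\Omega}\int_{D'}\frac{{\rm d}z}{|x-z|^{n+2s}}\le C .\tag{4.9}$$

For the second bound, note that $D'$ stays in a compact subset of $\Omega$ along the sequence. The integrals thus converge, uniformly in $x\notin\Omega$, to those over $A_1\cup\dots\cup A_{N-1}$.

*Step 2: a barrier.* It suffices to treat real $y\in\mathcal S$ with $|V|=1$. Put $c_1=2^{-n-2s}c_0^n|B(0,1)|$. Since $2s<1$, dominated convergence allows us to fix $\beta\in(0,2s)$ with

$$\int_{\mathbb R^n}\frac{(1+|z|)^\beta-1}{|z|^{n+2s}}\,{\rm d}z\le\frac{c_1}2 .$$

We claim that

$$\sup_{\overline D_0}|v-V_N|\le Cr_0^\beta .\tag{4.10}$$

Let $w$ be either of the functions $\pm(v-V_N)$. Then $w=0$ on $D_N$, and $|w|\le2$ by Lemma 4.1(iii). Define

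$$h(x)=(\eta+{\rm dist}(x,\Omega))^\beta,\qquad M=\sup_{\mathbb R^n\setminus\Omega}\frac wh\ \ge0 .$$

By Lemma 4.1(ii), $w\le M\eta^\beta$ on $\overline D_0$. So it suffices to show that $M\le Cr_0^{-\beta}$. Note also that $w\le Mh$ almost everywhere outside $D'$.

Suppose $M>0$. Since $w/h\to0$ at infinity, $M$ is attained at some $x_0\notin\Omega$. Put $r=\eta+{\rm dist}(x_0,\Omega)$, so that $w(x_0)=Mr^\beta$. If $r\ge r_0$, then $M\le2r_0^{-\beta}$. Otherwise $\eta\le r<r_0$, and $S\cap B(x_0,2r)$ contains a ball $B$ of radius at least $c_0r$. For almost every $z$,

$$w(z)-w(x_0)\le M\big[(r+|z-x_0|)^\beta-r^\beta\big]-Mr^\beta\mathbf 1_B(z)+2\cdot\mathbf 1_{D'}(z).$$

Multiply by $|z-x_0|^{-n-2s}$ and integrate. By (4.2) and (4.9),

$$0\le Mr^{\beta-2s}\Big(\frac{c_1}2-c_1\Big)+C .$$

Hence $M\le Cr^{2s-\beta}\le C$. This proves (4.10), and in particular $|V_0-V_N|\le Cr_0^\beta$.

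*Step 3: the masses.* In $\Omega$ we have

$$v=V_N+\sum_{i=1}^{N-1}(V_i-V_N)\mathbf 1_{D_i}+e,\qquad e=(v-V_N)\mathbf 1_{D_0},$$

and $Q_j=\mathcal C(v|_\Omega,\mathbf 1_{D_j})$ by (2.2). The function $|\mathbf 1_{D_j}(x)-\mathbf 1_{D_j}(z)|$ equals its own square. So Lemma 2.1, (4.9) and (4.10) give

$$|\mathcal C(e,\mathbf 1_{D_j})|=|\mathcal E(Ee,\mathbf 1_{D_j})|\le2\|e\|_{L^\infty}\|\mathbf 1_{D_j}\|_{\dot H^s}^2\le Cr_0^\beta .$$

In the remaining terms, replacing each $D_i$ by $A_i$ costs $O(r_0^{1/2-s})$ by (4.9). Taking $r_0$ small completes the proof. □

For $a=(a_2,\dots,a_N)\in(0,\infty)^{N-1}$ put

$$P_a(\omega)=\omega^{N-1}+a_N\omega^{N-2}+a_Na_{N-1}\omega^{N-3}+\dots+a_Na_{N-1}\cdots a_2 .$$

The map $a\mapsto P_a$ is a homeomorphism onto the set of monic polynomials of degree $N-1$ whose coefficients are all positive.

**Lemma 4.5** Let $\mathcal P\subset(0,\infty)^{N-1}$ be compact and let $\kappa>0$. There are a nest and a number $g_*>0$ such that $\mathsf M$ is invertible and the following holds. For all $a\in\mathcal P$ and $g=g_*(1,a_2,\dots,a_N)$, the coefficients of

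$$\det\big(\omega+\mathsf G(g)\mathsf M^{-1}\big)-\omega P_a(\omega)$$

have modulus less than $\kappa$.

**Proof** *Step 1: the form $\mathcal C$ on small sets.* Let $\phi,\psi\in H^s(\mathbb R^n)$ be supported in a fixed compact subset of $\Omega$. If $w\in\dot H^s$ vanishes in $\Omega$, the Hölder and Sobolev inequalities give

$$|\mathcal E(\phi,w)|=c_s\Big|\iint\frac{\phi(x)w(z)}{|x-z|^{n+2s}}\,{\rm d}x\,{\rm d}z\Big|\le C\|\phi\|_{L^1}\|w\|_{\dot H^s}.$$

Now $\phi-E\phi$ is the orthogonal projection of $\phi$ onto the space of such $w$. Hence

$$\mathcal C(\phi,\psi)=\mathcal E(\phi,\psi)+O(\|\phi\|_{L^1}\|\psi\|_{L^1}).\tag{4.11}$$

Furthermore,

$$\mathcal C(1,\psi)=\int_\Omega\mu\psi\,{\rm d}x,\qquad\mu(x)=c_s\int_{\mathbb R^n\setminus\Omega}\frac{1-(E1)(z)}{|x-z|^{n+2s}}\,{\rm d}z .\tag{4.12}$$

The function $\mu$ is continuous in $\Omega$. It is positive because $E1\le1$ and $E1\not\equiv1$.

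*Step 2: the configuration.* Fix $x_*\in\Omega$ and an integer $m\ge2$, and put $\tau=m^{-2s/(n-2s)}$. For small $\ell>0$, let $A_j$ consist of $m^j$ balls of radius $\ell m^{-j/(n-2s)}$. Give all the balls centers of the form $x_*+\sqrt\ell\,\xi$, with distinct points $\xi$ independent of $\ell$.

A ball $B$ of radius $r$ has $\mathcal E(\mathbf 1_B,\mathbf 1_B)=br^{n-2s}$, with $b=b(n,s)>0$. Two different balls of the configuration contribute $O(\ell^{2n-(n+2s)/2})=o(\ell^{n-2s})$ to $\mathcal E$. Also $|A_j|=|B(0,1)|\ell^n\tau^j$. Put $b'=\mu(x_*)|B(0,1)|$. By (4.11) and (4.12), as $\ell\to0$ with $m$ fixed,

$$\mathcal C(\mathbf 1_{A_i},\mathbf 1_{A_j})=b\ell^{n-2s}(\delta_{ij}+o(1)),\qquad\mathcal C(1,\mathbf 1_{A_j})=b'\ell^n(\tau^j+o(1)).\tag{4.13}$$

*Step 3: the limit matrix.* Take $g_*=b\ell^{n-2s}\tau$. Define $(\mathsf M^0V)_j=\mathcal C(v^0,\mathbf 1_{A_j})$, and let $\mathsf G^0$ be given by (4.8) with $V_0$ replaced by $V_N$. Introduce coordinates $Z\in\mathbb C^N$ by

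$$b'\ell^nV_N=b\ell^{n-2s}Z_N,\qquad V_j-V_N=\tau^j(Z_j-Z_N)\quad(1\le j<N).$$

Divide the $j$th rows of both matrices by $b\ell^{n-2s}\tau^j$. These operations replace $\mathsf G^0(\mathsf M^0)^{-1}$, whenever it exists, by a similar matrix.

By (4.13), $\mathsf M^0$ becomes the identity plus $o(1)$ as $\ell\to0$. For $\mathsf G^0$, write $X_j=Z_j-Z_N$ for $1\le j\le N$, and put $X_0=0$ and $a_1=1$. Its $j$th row becomes

$$a_j(\tau X_j-X_{j-1})-a_{j+1}(\tau^2X_{j+1}-\tau X_j),$$

without the second term if $j=N$. So $\mathsf G^0$ becomes $\mathsf B(a)+O(\tau)$, uniformly in $\ell$ and $a\in\mathcal P$, where

$$(\mathsf B(a)Z)_1=0,\qquad(\mathsf B(a)Z)_j=a_j(Z_N-Z_{j-1})\quad(2\le j\le N).$$

The first row contributes a factor $\omega$ to $\det(\omega+\mathsf B(a))$. In the remaining block, conjugate by the substitution $Z_j=a_2\cdots a_jZ_j'$. The rows become $\omega Z_j'-Z_{j-1}'+a_j\cdots a_NZ_N'$, with $Z_1'=0$. This is $\omega$ minus the companion matrix of $P_a$. Thus

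$$\det(\omega+\mathsf B(a))=\omega P_a(\omega).$$

Choose first $m$ large and then $\ell$ small. Then $\mathsf M^0$ is invertible, and the assertion holds for $\mathsf G^0(\mathsf M^0)^{-1}$ with $\kappa/2$ in place of $\kappa$. With $m$ and $\ell$ fixed, Lemma 4.4 provides a nest for which $\mathsf M$ and $\mathsf G(g)$ are as close to $\mathsf M^0$ and $\mathsf G^0$ as we wish, uniformly in $a\in\mathcal P$. □

## 5 Prescribed Eigenvalues and Instability

### 5.1 The Main Theorem

We use Pólya's theorem [13, Section 2.24] in the following form. If a real monic polynomial $q$ is positive on $[0,\infty)$ and $b>0$, then all coefficients of $(\omega+b)^kq(\omega)$ are positive for large $k$.

**Theorem 5.1** Let $n\ge2$, $1<\alpha<2$, and let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain. Let $\lambda_1,\dots,\lambda_d\in\mathbb C\setminus(-\infty,0]$ be a list that is invariant under conjugation, counting repetitions. Let $0<r<|\lambda_i|<R$ for all $i$.

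Then there is $K\in\mathcal K$ such that the eigenvalues of $\mathfrak L_K$ in $\{|\lambda|\le R\}$, counted with algebraic multiplicity, are exactly $\lambda_1,\dots,\lambda_d$ and one further eigenvalue in $(0,r)$.

Moreover, given $K_0\in\mathcal K$, one can choose $K$ to be a constant multiple of a coefficient $\widehat K\in\mathcal K$ such that $\widehat K\le K_0$, with equality outside a compact subset of $\Omega$ of arbitrarily small measure.

**Proof** After scaling, we may assume that $K_0=1$ near $\partial\Omega$. The polynomial $q(\omega)=\prod_i(\omega+\lambda_i)$ is real and positive on $[0,\infty)$. Choose $k$ so that $(\omega+2R)^kq(\omega)$ has positive coefficients, and put $N=d+k+1$.

Identify the real monic polynomials of degree $d$ with $\mathbb R^d$. Let $\mathcal Q$ be the closed ball of radius $\rho$ about $q$. Take $\rho$ so small that every $p\in\mathcal Q$ has all its zeros in $\{r<|\omega|<R\}$, and $(\omega+2R)^kp(\omega)$ has positive coefficients. Then

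$$(\omega+2R)^kp(\omega)=P_{a(p)}(\omega)$$

for a continuous map $a:\mathcal Q\to(0,\infty)^{N-1}$.

Apply Lemma 4.5 with $\mathcal P=a(\mathcal Q)$ and a small $\kappa$. We obtain one nest and a continuous family $g(p)$. By continuity of the zeros of a polynomial, for every $p\in\mathcal Q$ the matrix $\mathsf G(g(p))\mathsf M^{-1}$ has

- no eigenvalue on the circles $|\lambda|=r$ and $|\lambda|=R$;
- exactly one eigenvalue in $|\lambda|<r$;
- exactly $d$ eigenvalues in $r<|\lambda|<R$.

Furthermore, the product $F_0(p)=\prod(\omega+\lambda)$ over these $d$ eigenvalues satisfies $|F_0(p)-p|\le\rho/2$.

By Theorem 4.2, $T_\varepsilon(g(p))\to T_0(g(p))$ in norm, uniformly on $\mathcal Q$. The resolvents therefore converge uniformly on the circles of radii $1/R$ and $1/r$, and on a large circle enclosing the spectra. For small $\varepsilon$, the Riesz projections for the two annuli between these circles have the same ranks as for $T_0$ [14, Chapter IV]. So the three properties above also hold for $\mathfrak L_{K(p)}$, where

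$$K(p)=K_\varepsilon(g(p))/\delta .$$

Let $F_\varepsilon(p)=\prod(\omega+\lambda)$, taken over the $d$ eigenvalues of $\mathfrak L_{K(p)}$ in $r<|\lambda|<R$. This polynomial is real. The power sums of these eigenvalues are the traces of the rank-$d$ operators

$$\frac1{2\pi{\rm i}}\oint_{\partial\{1/R<|\nu|<1/r\}}\nu^{-l}\big(\nu-T_\varepsilon(g(p))\big)^{-1}{\rm d}\nu,\qquad1\le l\le d .$$

By Newton's identities, $F_\varepsilon$ is continuous on $\mathcal Q$ and tends uniformly to $F_0$.

Fix $\varepsilon$ so small that $|F_\varepsilon(p)-p|\le\rho$ on $\mathcal Q$. The continuous map $p\mapsto q+p-F_\varepsilon(p)$ sends $\mathcal Q$ into itself. Brouwer's theorem gives a fixed point $p$, and there $F_\varepsilon(p)=q$. For $K=K(p)$, the eigenvalues in the annulus are thus exactly $\lambda_1,\dots,\lambda_d$.

The single eigenvalue in $|\lambda|<r$ is real by conjugation invariance, and it is positive by Theorem 3.2. Finally, $\widehat K=K_\varepsilon(g(p))$ is at most $K_0$ and differs from it only in the layers, whose measure is $O(\varepsilon)$. □

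**Corollary 5.2** Let $n$, $\alpha$ and $\Omega$ be as in Theorem 5.1.

(i) The union of the spectra of $\mathfrak L_K$ over $K\in\mathcal K$ is $\mathbb C\setminus(-\infty,0]$.

(ii) For every $T>0$ there is $K\in\mathcal K$ for which (1.1) with $f+u=0$ has a nonconstant real solution of period $T$.

(iii) Every $K_0\in\mathcal K$ can be lowered, within $\mathcal K$ and on a set of arbitrarily small measure, so that the operator has at least any given number of eigenvalues with negative real part.

**Proof** Part (i) combines Theorems 3.2 and 5.1. For (ii), prescribe $\lambda=2\pi{\rm i}/T$ and its conjugate, and take ${\rm Re}(e^{-\lambda t}y)$ for an eigenfunction $y$. For (iii), prescribe nonreal conjugate pairs in the left half-plane and use $\widehat K$. Its eigenvalues are positive multiples of those for $K$. □

**Remark 5.3** Theorem 5.1 makes no assertion about the eigenvalues with $|\lambda|>R$. The transpose of $\mathfrak L_K$ is $p\mapsto-\nabla\cdot I^{2-\alpha}(K\nabla p)$, in which the coefficient stands inside the fractional integral; compare [22, Remark 3.2]. It has the same eigenvalues, so the results above also apply to that model.

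### 5.2 Consequences for Optimal Control and Discretization

Consider the analogue in $n\ge2$ dimensions of the problem in [22]:

$$\min_{u\in U_{\rm ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2\qquad\text{subject to}\quad\mathfrak L_Ky=f+u .\tag{5.1}$$

Here $\gamma>0$, the data $f,y_d\in L^2(\Omega)$ are real, and $U_{\rm ad}$ is a nonempty closed convex set of real functions in $L^2(\Omega)$.

**Corollary 5.4** Let $K\in\mathcal K$ be such that $\mathfrak L_K$ has an eigenvalue $\lambda$ with ${\rm Re}\,\lambda<0$. Then (5.1) has a unique solution $(y^*,u^*)$. However, for every real $y_0$ outside a proper closed affine subspace of $L^2(\Omega;\mathbb R)$, the solution of (1.1) with $u=u^*$ satisfies

$$\|y(t)-y^*\|_{L^2(\Omega)}\ge c\,e^{|{\rm Re}\,\lambda|t},\qquad t\ge0,$$

with $c=c(y_0)>0$. This happens for some nonnegative $y_0\in C_0^\infty(\Omega)$.

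**Proof** By Theorem 3.2, the reduced cost is continuous and strongly convex, so it has a unique minimizer. Let $\psi$ be an eigenfunction of the transpose for $\lambda$. Then

$$\langle y(t)-y^*,\psi\rangle=e^{-\lambda t}\langle y_0-y^*,\psi\rangle .$$

This gives the estimate unless $\langle y_0-y^*,\psi\rangle=0$. The nonnegative test functions form a cone with dense linear span, so they cannot all satisfy that equation. □

Let $\mathbb V_h\subset\widetilde H^\sigma(\Omega)$ be finite element spaces such that $\inf_{\phi_h\in\mathbb V_h}\|\phi-\phi_h\|_{H^\sigma}\to0$ as $h\to0$ for every $\phi\in\widetilde H^\sigma(\Omega)$. The backward Euler scheme for the source-free equation is

$$\langle y_h^{m+1}-y_h^m,\phi_h\rangle+\Delta t\,\mathcal A_K(y_h^{m+1},\phi_h)=0\qquad\forall\phi_h\in\mathbb V_h .\tag{5.2}$$

**Corollary 5.5** Let $n\ge2$, $\Delta t>0$ and $L>1$. There is $K\in\mathcal K$ such that, for all sufficiently small $h$, the scheme (5.2) is uniquely solvable and its amplification matrix has spectral radius greater than $L$.

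**Proof** By Theorem 5.1, choose $K$ with a nonreal eigenvalue $\lambda$ such that $|1+\lambda\Delta t|<1/L$. By Lemma 3.1, $\mathcal A_K+C\langle\cdot,\cdot\rangle$ is coercive for large $C$. Céa's lemma and compactness show that its Galerkin solution operators converge to $(\mathfrak L_K+C)^{-1}$ in the operator norm of $L^2(\Omega)$; see also [2].

Hence there are discrete eigenvalues $\lambda_h\to\lambda$. The number $-1/\Delta t$ is not an eigenvalue of $\mathfrak L_K$ by Theorem 3.2, so it is not a discrete eigenvalue for small $h$. Thus (5.2) is uniquely solvable. Its amplification matrix has the eigenvalue $(1+\lambda_h\Delta t)^{-1}$, whose modulus exceeds $L$ for small $h$. □
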